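# Exact priors for fractional Bayes factors in decomposable Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

## Summary

Carvalho & Scott (2009) select a decomposable graph using a fractional Bayes factor, whose implied prior depends on the data. This paper shows that, for suitable sample sizes $n$ and training fractions $g$, the same Bayes factors arise exactly from proper priors free of the data, up to explicit constants that can be absorbed into the prior over graphs. Let $\kappa$ be the largest number of vertices that are adjacent to, or share a cycle with, any one vertex. Such priors exist when $gn>4\kappa$ and $(1-g)n\ge3\kappa$, however many variables there are. Both conditions have the right order in the worst case, and for $g\le1/2$ no graph with $\kappa>6n$ admits such priors. The default $g=1/n$ admits none for any graph with an edge. We also determine exactly which implied regression tests are information consistent, a question those authors left open.

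*Some key words:* Complete monotonicity; Decomposable graph; Fractional Bayes factor; Information consistency; Intrinsic prior.

## 1. Default Bayes factors for graphs

### 1·1. Introduction

Bayesian selection of a Gaussian graphical model requires a covariance prior for every candidate graph. Theorem 1 of Carvalho & Scott (2009) supplies a default. It shows that the fractional method of O'Hagan (1995) leads to the hyper-inverse Wishart $g$-prior and to a closed-form marginal likelihood. That prior is built from the observations, however, so the theorem does not say whether the resulting graph probabilities form a posterior distribution under any actual prior.

The formula has since been extended to directed graphs and to covariates (Consonni & La Rocca, 2012; Consonni et al., 2017). Selection consistency is known for related data-dependent priors (Niu et al., 2021; Lee & Cao, 2021). Petrakis et al. (2020) use expected-posterior priors instead, and approximate the Bayes factors. The general link between fractional Bayes factors and actual priors, the theory of intrinsic priors, is asymptotic (De Santis & Spezzaferri, 1997; Berger & Pericchi, 2001).

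The closest exact results known to us are two. Kiefer & Schwartz (1965) obtained a power of the likelihood ratio as a proper Bayes factor when testing independence of sets of variables, which corresponds to disjoint cliques. Maruyama & George (2011) obtained closed-form Bayes factors in regression. Their priors depend on the design matrix, which in a graphical model is part of the data.

Theorem 1 below strengthens the theorem of Carvalho & Scott by replacing the implied prior with an actual one, in finite samples. Its main condition is local, so it covers connected graphs with arbitrarily more vertices than observations. Theorem 2 shows that conditions of this kind are necessary. Section 4 treats information consistency.

### 1·2. Notation

The rows of the $n\times p$ matrix $X$ are independent $N(0,\Sigma)$, and $S=X'X$. Under a graph $G$, the precision $\Omega=\Sigma^{-1}$ lies in $P_G$, the cone of positive-definite matrices in the space $L_G$ of symmetric matrices with zeros at missing edges. The graph without edges is $G_0$.

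All graphs are decomposable, with cliques $\mathcal C$, separators $\mathcal S$ and largest clique size $\omega$. Like Carvalho & Scott, we assume throughout that $n>\omega$ and that each $S_C$ is nonsingular.

In a perfect numbering, the set $N_i$ of earlier neighbours of vertex $i$ is complete. Such a numbering can be built clique by clique, starting from any clique (Lauritzen, 1996). Put $k_i=|N_i|$ and $S_{i\cdot N}=S_{ii}-S_{iN}S_N^{-1}S_{Ni}$, and define
$$
\Delta_G(S)=\frac{\prod_{C\in\mathcal C}|S_C|}{\prod_{A\in\mathcal S}|S_A|}=\prod_{i=1}^pS_{i\cdot N_i}.
$$
Conditioning on more variables reduces a residual variance. Hence
$$
\Delta_G(S)\ge|\tilde S| \tag{1}
$$
for every positive-definite $\tilde S$ that agrees with $S$ on the diagonal and the edges.

A block is a maximal connected subgraph that has an edge and no cut vertex of its own. The quantity in the summary is
$$
\kappa=\kappa(G)=\max_v\sum_{\text{blocks }B\ni v}(|B|-1).
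$$
If $q$ is the size of the largest connected component, then $\omega-1\le\kappa\le q-1$. For a forest, $\kappa$ is the maximum degree.

### 1·3. Fractional and exact Bayes factors

Fix $0<g<1$ and write
$$
b=gn,\qquad \alpha=(n-b)/2,\qquad \lambda_G=\Delta_G(S)^{-1}\prod_iS_{ii}.
$$
Collecting terms vertex by vertex in equation (8) of Carvalho & Scott (2009) gives
$$
\mathrm{FBF}(G:G_0)=c_G\lambda_G^{\alpha},\qquad c_G=\prod_i g^{k_i}\frac{\Gamma\{(n+k_i)/2\}\,\Gamma(b/2)}{\Gamma\{(b+k_i)/2\}\,\Gamma(n/2)} .
$$

The statistic $\lambda_G$ depends only on the directions of the columns of $X$. Under any diagonal $\Sigma$ these directions are independent and uniform. The ratios $S_{i\cdot N_i}/S_{ii}$ with $k_i>0$ are then independent $\mathrm{Be}\{(n-k_i)/2,k_i/2\}$ variables, so
$$
e_G=E_0(\lambda_G^\alpha)=\prod_i\frac{\Gamma\{(b-k_i)/2\}\,\Gamma(n/2)}{\Gamma\{(n-k_i)/2\}\,\Gamma(b/2)}\quad(b>\omega-1), \tag{2}
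$$
and $e_G=\infty$ if $b\le\omega-1$.

**Definition 1.** The graph $G$ is *exact* at $(n,g)$ if there are proper priors on $P_G$ and $P_{G_0}$, not depending on $X$, whose marginal likelihoods satisfy
$$
m_G(X)=w_G\,\mathrm{FBF}(G:G_0)\,m_{G_0}(X)\quad\text{for all }X, \tag{3}
$$
for some constant $w_G>0$.

Integrating (3) over $X$ gives $w_Gc_Ge_G=1$. Exactness therefore requires $b>\omega-1$, and it forces
$$
w_G=\prod_ig^{-k_i}\frac{\Gamma\{(b+k_i)/2\}\,\Gamma\{(n-k_i)/2\}}{\Gamma\{(b-k_i)/2\}\,\Gamma\{(n+k_i)/2\}}. \tag{4}
$$
For a forest this is a factor $(1-1/b)/(1-1/n)$ per edge.

## 2. Laplace transforms for restricted precision matrices

### 2·1. Complete monotonicity

A marginal likelihood is a Laplace transform in $S$. Call a function on positive-definite matrices *completely monotone* if
$$
f(S)=\int e^{-\operatorname{tr}(KS)}\,\nu(dK)<\infty
$$
for a positive measure $\nu$ on positive-semidefinite matrices; see Scott & Sokal (2014). The property is preserved by:

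- products, which convolve the measures;
- substitutions $S=BTB'+S_0$, with $S_0$ positive semidefinite, that keep $S$ positive definite;
- finite positive pointwise limits, by the continuity theorem for moment generating functions.

If $f$ does not involve $S_{ij}$, differentiating twice shows that $K_{ij}=0$ almost everywhere under $\nu$.

### 2·2. The conjugate integrals

Let $u=\mathbf e_i-\sum_{j\in N}\theta_j\mathbf e_j$, where the $\mathbf e_j$ are coordinate vectors, $i\notin N$ and $|N|=k$. Completing the square gives, for $t>0$,
$$
\int_0^\infty\!\!\int\phi^{t+k/2-1}e^{-\phi u'Su}\,d\theta\,d\phi=\pi^{k/2}\,\Gamma(t)\,S_{i\cdot N}^{-t}|S_N|^{-1/2}. \tag{5}
$$
Thus $S_{i\cdot N}^{-t}|S_N|^{-1/2}$ is completely monotone. A Gaussian integral shows the same for $t=0$, and $N=\emptyset$ gives $S_{ii}^{-t}$.

Taking $N=N_i$, the map $K=\sum_i\phi_iu_iu_i'$ parameterizes $P_G$, with $|K|=\prod\phi_i$ and Jacobian $\prod\phi_i^{k_i}$ (Roverato, 2000). Hence, for $s>-1$,
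$$
I_G(s,S)=\int_{P_G}|K|^se^{-\operatorname{tr}(KS)}dK\ \propto\ \prod_iS_{i\cdot N_i}^{-(s+1+k_i/2)}|S_{N_i}|^{-1/2}. \tag{6}
$$
Letac & Massam (2007) and Graczyk et al. (2017) study multiparameter versions of this integral. For our purpose the factors $|S_{N_i}|^{-1/2}$ are an obstacle, since we need a pure power of $\Delta_G$.

### 2·3. Removing the extra factors

Multiplying a transform by a minor amounts to differentiating its measure, which can destroy positivity. The next lemma, proved in the Appendix, shows that positivity survives at a cost of one unit of $s$ per minor, whatever its size.

**Lemma 1.** *Let $H$ be a connected graph on $q\ge2$ vertices, let $A_1,\dots,A_r$ be complete sets, possibly repeated, and let $s>r+(q-3)/2$. Then $I_H(s,S)\prod_j|S_{A_j}|$ is the Laplace transform of a positive function on $P_H$.*

**Proposition 1.** *Let $H$ be a connected decomposable graph on $q\ge2$ vertices, let $v$ be a vertex, and let $j\ge0$ be an integer with $2(\alpha-j)>3q-4$. Then $\Delta_H(S)^{-\alpha}S_{vv}^{\,j}$ is completely monotone, and its measure has a density on $L_H$.*

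*Proof.* Start the numbering with a largest clique $C$, of size $\omega\ge2$. Put $s=\alpha-(\omega+1)/2$ and $t_i=(\omega-1-k_i)/2\ge0$, so that $s+1+k_i/2=\alpha-t_i$. The factors of (6) with $i\le\omega$ multiply to $|S_C|^{-\alpha}$. Therefore
$$
\Delta_H(S)^{-\alpha}S_{vv}^{\,j}\ \propto\ \Big\{I_H(s,S)\,S_{vv}^{\,j}\prod_{i>\omega}|S_{N_i}|\Big\}\prod_{i>\omega}S_{i\cdot N_i}^{-t_i}|S_{N_i}|^{-1/2}.
$$
The braces contain $r=j+q-\omega$ minors, and
$$
s-r=\alpha-j-q+(\omega-1)/2>(q-3)/2,
$$
so Lemma 1 applies. The remaining factors are transforms of measures on $L_H$, by § 2·2. Convolving with them preserves the existence of a density. □

## 3. Exact priors for the fractional Bayes factor

### 3·1. Existence

The condition in Proposition 1 grows with the whole graph. We escape this by noting that any function of the diagonal of $S$ cancels from (3). Such a function can absorb, one cut vertex at a time, the cost of joining blocks. This leads to the main result.

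**Theorem 1.** *Fix $n$, $p$ and $g$. Let $\mathcal G$ consist of the decomposable graphs on $p$ vertices, with $\omega<n$, that satisfy at least one of the following:*

*(a) $gn>4\kappa$ and $(1-g)n\ge3\kappa$;*

*(b) $gn>\omega-1$ and $(1-g)n\ge3(q-1)$, where $q$ is the size of the largest component;*

*(c) the graph is a forest and $gn>\max(1,\kappa-1)$.*

*Then there are proper prior densities on the cones $P_G$, $G\in\mathcal G$, not depending on $X$, such that for all $G_1,G_2\in\mathcal G$ and all $X$,*
$$
\frac{m_{G_1}(X)}{m_{G_2}(X)}=\frac{w_{G_1}}{w_{G_2}}\,\mathrm{FBF}(G_1:G_2),
$$
*with $w_G$ given by (4). In particular, the fractional posterior under any prior $\operatorname{pr}(G)$ on $\mathcal G$ is the true posterior under the graph prior proportional to $\operatorname{pr}(G)/w_G$.*

*Proof.* Let $\gamma=(\lceil b\rceil-1)/2$, so that $0\le\gamma<b/2$. We first show that, for every $G\in\mathcal G$,
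$$
\Delta_G(S)^{-\alpha}\prod_iS_{ii}^{-\gamma} \tag{7}
$$
is completely monotone, with a measure $\nu_G$ having a density on $L_G$.

In case (a), $\gamma\ge2\kappa$. Choose a root $o$ in each component, and let $v(B)$ be the vertex of block $B$ nearest to its root. Number the blocks outwards, each starting from $v(B)$. With $\gamma_B=2(|B|-1)$, expression (7) then equals
$$
\prod_B\Big\{\Delta_B(S)^{-\alpha}S_{v(B)v(B)}^{\,\alpha-\gamma_B}\Big\}\ \prod_oS_{oo}^{-\alpha}\ \prod_iS_{ii}^{-\delta_i},\qquad \delta_i=\gamma-\sum_{B:\,v(B)=i}\gamma_B\ge0 .
$$
For each block take $j=\max(0,\lceil\alpha-\gamma_B\rceil)$. If $j=0$, then $2\alpha\ge3\kappa>3|B|-4$. If $j>0$, then
$$
2(\alpha-j)>2\gamma_B-2=4|B|-6\ge3|B|-4.
$$
So Proposition 1 applies, and the term in braces is the function in that proposition times a nonpositive power of $S_{v(B)v(B)}$. Every factor is therefore completely monotone. The spaces $L_B$ and the diagonal entries at the roots span $L_G$, so the convolution has a density.

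In case (b), apply Proposition 1 with $j=0$ to each component that has an edge. What remains of (7) is a product of nonpositive powers of diagonal entries, with strictly negative powers at isolated vertices.

In case (c), root each tree that has an edge at a leaf, and treat isolated vertices as roots. Each vertex then has at most $\max(1,\kappa-1)\le2\gamma$ children. Hence (7) is $\prod_iS_{i\cdot N_i}^{-\alpha}|S_{N_i}|^{-1/2}$ times nonpositive powers of diagonal entries. The claim follows from (5) and the parameterization of $P_G$.

We now use the shift device of Kiefer & Schwartz (1965). Fix a positive diagonal matrix $\Lambda$, put $\Omega=\Lambda+2K\in P_G$, and give $K$ the measure
$$
|\Lambda+2K|^{-n/2}\,\nu_G(dK). \tag{8}
$$
The determinant cancels the one in the likelihood, leaving the marginal
$$
(2\pi)^{-np/2}\,\lambda_G^\alpha\prod_iS_{ii}^{-\alpha-\gamma}e^{-\Lambda_{ii}S_{ii}/2}. \tag{9}
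$$

By Tonelli's theorem, the mass of (8) is the integral of (9) over $X$. Use polar coordinates for each column. The radial integrals do not depend on $G$, and they converge because $n/2-\alpha-\gamma=b/2-\gamma>0$. The angular average is $e_G$, which is finite by (2) because each of (a)–(c) implies $b>\omega-1$.

Thus (8) can be normalized, and then
$$
m_G/m_{G_0}=\lambda_G^\alpha/e_G=w_G\,\mathrm{FBF}(G:G_0).
$$
The same null prior serves for all $G\in\mathcal G$, so taking ratios completes the proof. □

Conditions (a) and (c) do not involve $p$. For example, $g=3/n$ with $n>3$ covers all forests of maximum degree three, in every dimension. Condition (b) covers every decomposable graph on $p\ge2$ vertices when $n\ge4p-3$ and $g=p/n$.

The Bayes factors do not depend on $\Lambda$, which may be given any proper hyperprior common to all graphs. The priors never need to be evaluated.

### 3·2. Limits on the choice of $g$ and $n$

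**Theorem 2.** *Suppose that the decomposable graph $G$ is exact at $(n,g)$. Then:*

*(i) $gn>\omega-1$;*

*(ii) $\kappa\,\lfloor(1-g)n\rfloor\le2n^2$, so that $\kappa\le6n$ if $g\le1/2$;*

*(iii) $(1-g)n\ge p-2$ if $G$ consists of $p-2$ triangles on a common edge.*

*Moreover, (iv) if all trees of maximum degree at most $k$ are exact at $(n,g)$, then $gn\ge(1-g)(k-2)$.*

Part (ii) holds for each individual graph. With $g=1/2$, for instance, every decomposable graph is exact when $n>8\kappa$, and none is when $n<\kappa/6$.

Neither inequality in Theorem 1(a) can be improved in order. A complete graph needs $gn>\kappa$, and the graph in (iii) needs $(1-g)n\ge\kappa-1$. For small $g$, part (iv) matches Theorem 1(c) to within about one training observation.

The proof uses two lemmas, established in the Appendix.

**Lemma 2.** *Let $\beta>0$. If the function*
$$
T_{00}^{-\beta_0}\prod_{j=1}^dT_{jj}^{-\beta}\{1-T_{0j}^2/(T_{00}T_{jj})\}^{-\alpha}
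$$
*is completely monotone, then $d\alpha\le2\beta_0\beta$.*

**Lemma 3.** *Let $m\ge1$ be an integer. A decomposable graph with $N$ vertices and cliques of size at most $\omega$ has an induced subgraph with at least $Nm/(m+\omega)$ vertices, all of whose components have at most $m$ vertices.*

*Proof of Theorem 2.* Part (i) was shown in § 1·3.

For the other parts, replace $X$ by $XD$ in (3), where $D$ is a positive diagonal matrix, and integrate against $|D|^{n-1}dD$. The statistic $\lambda_G$ is unchanged. Whatever the proper null prior, $m_{G_0}(XD)$ integrates to a constant times $\prod S_{ii}^{-n/2}$. The left side remains the Laplace transform of a measure on $P_G$.

Since $n>\omega$, any positive-definite matrix agrees on the diagonal and edges with some $X'X$: construct the columns in a perfect order. It follows that
$$
f_G(S)=\Delta_G(S)^{-\alpha}\prod_iS_{ii}^{-b/2}=\lambda_G^\alpha\prod_iS_{ii}^{-n/2}
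$$
is completely monotone. Substituting $S=\operatorname{diag}(T,I)$ shows the same for $f_H$, for every induced subgraph $H$.

*Part (ii).* We may assume that $m=\lfloor2\alpha\rfloor\ge1$ and $\kappa\ge1$. Let $v$ attain $\kappa$, let $B_1,\dots,B_d$ be the blocks containing it, and let $H$ be their union. Choose a neighbour $v_l$ of $v$ in each $B_l$. These vertices and $v$ induce a star, so Lemma 2 with $\beta_0=\beta=n/2$ gives
$$
dm\le n^2. \tag{10}
$$

Apply Lemma 3 to the other $\kappa-d$ vertices of $H$. Part (i) gives $m+\omega<n+1$, and hence $m+\omega\le n$. We obtain a vertex set $U$, with components $U_c$ of size at most $m$, such that
$$
|U|\ge(\kappa-d)m/n. \tag{11}
$$
It remains to show that $|U|\le n$.

Let $y$ be a standard normal vector indexed by $H$, and let $y_A$ denote $y$ with its entries outside $A$ set to zero. For positive-semidefinite $K$ and $\tau\ge1$,
$$
E\,e^{-\tau y'Ky}=|I+2\tau K|^{-1/2}\le|I+2\tau K_U|^{-1/2}=E\,e^{-\tau y_U'Ky_U}.
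$$
Let $J_l$ be the indicator vector of $B_l\setminus\{v\}$, and put $S_M=I+M\sum_lJ_lJ_l'$. Complete monotonicity gives
$$
E\,f_H(S_M+\tau yy')\le E\,f_H(S_M+\tau y_Uy_U'). \tag{12}
$$
We multiply both sides by $M^{\alpha d+b\kappa/2}$ and let $M\to\infty$.

For the left side, write $S=S_M+\tau yy'$. Number each block clique by clique, starting with $v,v_l$. Separators within a block have at least two vertices, so every other vertex $i$ of $B_l$ has two earlier neighbours $j,k\in B_l$. Almost surely the vectors $(J_{lj},y_j)$ and $(J_{lk},y_k)$ are linearly independent.

Hence some $u_i=\mathbf e_i-\theta_j\mathbf e_j-\theta_k\mathbf e_k$, depending only on $y$, is orthogonal to $y$ and to $J_1,\dots,J_d$. It follows that $S_{i\cdot N_i}\le u_i'Su_i=\|u_i\|^2$, and so
$$
\Delta_H(S)\le S_{vv}\prod_lS_{v_lv_l}\prod_i\|u_i\|^2 .
$$
Also $S_{vv}\le\tau(1+y_v^2)$, while $S_{ii}/M\to1$ for $i\ne v$. By Fatou's lemma, the rescaled left side of (12) has lower limit at least $c_1\tau^{-n/2}$, with $c_1>0$ free of $\tau$.

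For the right side, $y_Uy_U'$ agrees on the diagonal and edges of $H$ with $Y=\sum_cy_{U_c}y_{U_c}'$. By (1),
$$
\Delta_H(S_M+\tau y_Uy_U')\ \ge\ \Big|\sum_{i\notin\{v_1,\dots,v_d\}}\mathbf e_i\mathbf e_i'+M\sum_lJ_lJ_l'+\tau Y\Big|\ =\ M^d\prod_c(1+\tau\|y_{U_c}\|^2).
$$
The equality holds because replacing each $\mathbf e_{v_l}$ by $J_l$ is a change of basis with determinant one, and the $y_{U_c}$ are orthogonal and vanish at every $v_l$. The diagonal entries of $S_M+\tau y_Uy_U'$ are at least $M$, except that the entry at $v$ is one.

Since $|U_c|\le2\alpha$, for any $0<\rho<1$ the rescaled right side of (12) is at most
$$
\prod_cE(1+\tau\|y_{U_c}\|^2)^{-\alpha}\le\prod_cE(\tau\|y_{U_c}\|^2)^{-\rho|U_c|/2}=c_2\tau^{-\rho|U|/2},
$$
with $c_2<\infty$. Letting $\tau\to\infty$ and then $\rho\to1$ gives $|U|\le n$.

Together with (10) and (11), this yields $\kappa m\le2n^2$. If $g\le1/2$, then $m\ge\lfloor n/2\rfloor\ge n/3$, so $\kappa\le6n$.

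*Part (iii).* List an endpoint of the common edge first, and substitute $S=\operatorname{diag}(0,T)+M\mathbf 1\mathbf 1'$. Then $\Delta_G(S)=M\Delta_H(T)$, where $H$ is now a star with $p-2$ leaves. Thus $M^{\alpha+pb/2}f_G(S)\to\Delta_H(T)^{-\alpha}$ as $M\to\infty$. Lemma 2 with $\beta_0=\beta=\alpha$ gives $p-2\le2\alpha$.

*Part (iv).* Let $k\ge3$. Take a path of $L$ vertices and attach $k-2$ leaves to each. Let $T$ be the covariance matrix of a variable $x_0$ and the leaves. Obtain $S$ by setting each path variable equal to $x_0$ plus independent noise of variance $\epsilon$.

Along each path edge, one minus the squared correlation is asymptotic to $2\epsilon/T_{00}$ as $\epsilon\to0$. So $(2\epsilon)^{\alpha(L-1)}f_G(S)$ tends to the function in Lemma 2 with $d=L(k-2)$, $\beta=n/2$ and $\beta_0=\alpha+Lb/2$. Hence $L(k-2)\alpha\le n(\alpha+Lb/2)$. Divide by $L$ and let $L\to\infty$. □

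## 4. Information consistency

### 4·1. Tests between graphs

Theorem 2 of Carvalho & Scott (2009) says that the fractional Bayes factor against $G_0$ diverges with the likelihood ratio. The priors above have this property for any pair of graphs in $\mathcal G$, nested or not. The maximum likelihood estimate satisfies $|\hat\Omega_G|=n^p/\Delta_G(S)$, so Theorem 1 gives
$$
\frac{m_{G_1}(X)}{m_{G_2}(X)}=\frac{e_{G_2}}{e_{G_1}}\left(\frac{|\hat\Omega_{G_1}|}{|\hat\Omega_{G_2}|}\right)^{(1-g)n/2}.
$$

### 4·2. Tests for implied regressions

The regression of column $X_v$ on its neighbours has precision $\phi=\Omega_{vv}$ and residual vector $X\Omega\mathbf e_v/\phi$. Carvalho & Scott compare it with the null regression through the ratio
$$
\mathrm{BF}_v=\mu_G/\mu_{G_0},\qquad \mu_G=E\big[\phi^{n/2}\exp\{-(1-g)\|X\Omega\mathbf e_v\|^2/(2\phi)\}\big],
$$
where the expectation is under the fractional prior $\Sigma\sim\mathrm{HIW}_G(gn,gS)$; compare their equation (13).

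Their Theorem 3 shows that $\mathrm{BF}_v$ diverges with the $F$-statistic when the neighbours of $v$ form a complete set. Their § 4·4 leaves the other vertices open.

**Theorem 3.** *Let $G$ be any decomposable graph with $\omega<n$, and let $0<g<1$. Let $R_*^2$ be the largest coefficient of determination from regressing $X_v$ on $X_{C\setminus\{v\}}$, over cliques $C\ni v$. Then $\mathrm{BF}_v\,(1-R_*^2)^{n/2}$ lies between two positive constants that do not depend on $X$. Consequently, if $v$ has between $1$ and $n-1$ neighbours, $F\to\infty$ forces $\mathrm{BF}_v\to\infty$ if and only if these neighbours form a complete set.*

*Proof.* For each clique or separator $A\ni v$, let $r_A=1/(S_A^{-1})_{vv}$. The smallest of these is $r_*=S_{vv}(1-R_*^2)$, attained at a clique $C_*$.

Under the fractional prior, $V_A=S_A^{1/2}\Sigma_A^{-1}S_A^{1/2}$ is Wishart with $b+|A|-1$ degrees of freedom and scale $I/g$. The vector $a_A=r_A^{1/2}S_A^{-1/2}\mathbf e_v$ has unit length. By orthogonal invariance,
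$$
r_A(\Sigma_A^{-1})_{vv}=a_A'V_Aa_A,\qquad r_A^{1/2}\|X_A\Sigma_A^{-1}\mathbf e_v\|=\|V_Aa_A\|
$$
have marginal laws free of $X$. Let $\eta=a_{C_*}'V_{C_*}a_{C_*}$ and $Z=\sum_A\|V_Aa_A\|$, counting separators with multiplicity.

The matrix $\Omega$ is the sum of the $\Sigma_C^{-1}$ over cliques minus the corresponding sum over separators, all padded with zeros (Lauritzen, 1996). Also $\phi\ge(\Sigma_{C_*}^{-1})_{vv}$, since conditioning reduces variance. Therefore
$$
\eta\le r_*\phi\le Z,\qquad \|X\Omega\mathbf e_v\|^2/\phi\le Z^2/\eta,
$$
and so
$$
E\{\eta^{n/2}e^{-Z^2/(2\eta)}\}\le r_*^{n/2}\mu_G\le E(Z^{n/2}).
$$
The marginal laws alone bound $E(Z^{n/2})$. They also provide a constant $L$ with $\operatorname{pr}(Z\le L,\ \eta\ge1/L)\ge1/2$, which bounds the left side away from zero. Since $\mu_{G_0}\propto S_{vv}^{-n/2}$, the first claim follows.

If the neighbours form a complete set, then $F\to\infty$ means that $R_*^2\to1$. Otherwise let $j$ and $k$ be nonadjacent neighbours. Take the neighbouring columns orthonormal, and let $X_v=X_j+X_k+\epsilon x$, where $x$ is a unit vector orthogonal to all of them. Put the remaining columns in general position. As $\epsilon\to0$ we have $F\to\infty$ while $R_*^2\le1/2$, so $\mathrm{BF}_v$ stays bounded. □

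### 4·3. Remarks

One training observation makes the fractional prior proper, but by Theorem 2(i) it never gives an actual Bayes factor for a graph with an edge. A user who wants that interpretation should choose $g$ according to Theorem 1.

The exact priors depend on $n$ and $g$, and all our results concern decomposable graphs. The constants in Theorems 1 and 2 do not match. In particular, for a given graph with $\omega-1<gn\le4\kappa$, the sample size that we prove sufficient can be of the order of the largest component, rather than of $\kappa$.

## Appendix

*Proof of Lemma 1.* We pass through complex matrices. The commutation property used below underlies the complex Wishart moment formulae of Graczyk et al. (2003).

Put $h(S)=\prod_j|S_{A_j}|$ and $\beta=s-r+(q+1)/2>q-1$. Jacobi's identity gives $|S_A|=|S|\,|(S^{-1})_{\bar A}|$, where $\bar A$ is the complement of $A$. A principal minor of order $k$ of a matrix $T$ equals $\langle\zeta,T^{\otimes k}\zeta\rangle$, where $\zeta$ is the normalized antisymmetrized product of the corresponding coordinate vectors. Taking the tensor product of these tensors, we obtain an integer $\ell\ge0$ and a unit tensor $\xi$ with
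$$
h(S)|S|^{-s-(q+1)/2}=|S|^{-\beta}\langle\xi,(S^{-1})^{\otimes\ell}\xi\rangle. \tag{A1}
$$

Integrating over positive-definite Hermitian matrices, define
$$
\Psi=\int W^{\otimes\ell}|W|^{\beta-q}e^{-\operatorname{tr}W}dW.
$$
The complex Wishart integral converges for $\beta>q-1$, so $\Psi$ is a positive-definite operator. By invariance, it commutes with $Q^{\otimes\ell}$ for every unitary $Q$. A polynomial in the entries of $Q$ that vanishes on the unitary group vanishes identically, so the same holds for every complex $Q$.

Thus $\Psi^{-1}$ and $W^{\otimes\ell}$ are commuting positive-definite operators, and
$$
\psi(W)=\langle\xi,\Psi^{-1}W^{\otimes\ell}\xi\rangle>0 .
$$
The substitution $W=S^{-1/2}W_0S^{-1/2}$ has Jacobian $|S|^{-q}$. Together with the commutation property, it shows that (A1) equals
$$
\int\psi(W)|W|^{\beta-q}e^{-\operatorname{tr}(WS)}dW.
$$

Now write $W=K^{1/2}(I+\mathrm iZ)K^{1/2}$, where $K$ is the real part of $W$ and $Z$ is real and antisymmetric. The Jacobian is $|K|^{(q-1)/2}$, and $\operatorname{tr}(WS)=\operatorname{tr}(KS)$ because $S$ is real. The real Wishart integral $\int|K|^se^{-\operatorname{tr}(KS)}dK$ is proportional to $|S|^{-s-(q+1)/2}$. Integrating over all real positive-definite $K$, we therefore have
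$$
h(S)\int|K|^se^{-\operatorname{tr}(KS)}dK=\int u(K)e^{-\operatorname{tr}(KS)}dK, \tag{A2}
$$
where
$$
u(K)\propto|K|^{s-r}\int_{I+\mathrm iZ>0}\psi\{K^{1/2}(I+\mathrm iZ)K^{1/2}\}\,|I+\mathrm iZ|^{\beta-q}\,dZ>0 .
$$
If $H$ is complete, this proves the lemma.

Otherwise $q\ge3$, so $s>r$. The last integral is over a bounded set, its weight is integrable, and $\psi$ is a polynomial. Hence $u(K)$ and $|K|^s$, extended by zero outside the cone, are continuous functions of polynomial growth.

Fix $S$. For $Y$ in the orthogonal complement $L_H^\perp$, put
$$
a(Y)=\int_{L_H}u(K+Y)e^{-\operatorname{tr}\{(K+Y)S\}}dK,
$$
and define $a_0(Y)$ in the same way from the extension of $|K|^s$. Both functions are continuous, by dominated convergence.

Each $A_j$ is complete, so $h(S+T)=h(S)$ for $T\in L_H^\perp$. Applying (A2) at $S+T$ shows that $a$ and $h(S)a_0$ have the same Laplace transform near the origin of $L_H^\perp$. They are therefore equal almost everywhere, and by continuity everywhere. Their equality at $Y=0$ is the assertion. □

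*Proof of Lemma 2.* The representing measure has $K_{jl}=0$ for distinct $j,l\ge1$, so
$$
|K|=K_{00}\prod_jK_{jj}-\sum_jK_{0j}^2\prod_{l\ne j}K_{ll},
$$
with indices running over $1,\dots,d$. Moments are obtained by replacing $K_{jj}$ with $-\partial/\partial T_{jj}$ and $K_{0j}$ with $-\tfrac12\partial/\partial T_{0j}$. At $T=I$ this gives
$$
0\le\int|K|e^{-\operatorname{tr}K}\nu(dK)=\beta_0\beta^d-\tfrac12d\alpha\beta^{d-1}.\qquad□
$$

*Proof of Lemma 3.* We use the usual elimination-tree argument, by induction on $N$. If all components have at most $m$ vertices, keep the whole graph. Otherwise add the vertices in reverse perfect order, and stop when adding a vertex $j$ first creates a component $D$ with more than $m$ vertices.

Any vertex outside $D$ that is adjacent to $D$ precedes $j$. Take a shortest path to it from $j$ with interior in $D$. If the interior were nonempty, its latest vertex would have two earlier neighbours on the path. These would be adjacent, giving a shorter path. So every such vertex lies in $N_j$.

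Keep $D\setminus\{j\}$, which has at least $m$ vertices and components of size at most $m$. Discard $\{j\}\cup N_j$, which has at most $\omega$ vertices. The rest of the graph has no edge to $D$, and the induction hypothesis applies to it. □
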